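# The Complexity of Maintenance Planning in Lot Sizing without Setup Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the integrated capacitated lot sizing and maintenance problem, the capacity of a machine declines between maintenance actions according to a degradation function. We ask whether the maintenance decisions are hard on their own, once setup costs are removed. The answer depends on the function. If capacity is multiplied in each period by a fixed rational $\alpha\in(0,1)$, the problem is NP-hard even with one item, no setup costs, and time-invariant holding and maintenance costs. With linear or Dirac (step) degradation it is polynomial for any number of items, provided that there are no item-specific setup costs and that the holding costs rank the items in the same order in every period. With such holding costs and no setup costs, any nonincreasing function can be handled in time $2^{O(\sqrt T)}$ times a polynomial, where $T$ is the number of periods. Under the Exponential Time Hypothesis, the exponent $\sqrt T$ is optimal for every rational $\alpha$. This holds for one item with time-dependent maintenance costs, and for two items with time-invariant costs.

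**Keywords:** lot sizing, preventive maintenance, capacity degradation, computational complexity, dynamic programming

## 1. Introduction

A machine that is not maintained loses capacity, so maintenance dates and production quantities should be chosen together. Dansou et al. [6] study this choice in the integrated capacitated lot sizing and maintenance planning problem (CLSPM). They introduce variables that record the last maintenance, which lets one model accommodate exponential, linear and Dirac degradation. They also define a variant, CLSPM-P, in which only production wears the machine.

The difficulty of the CLSPM is usually attributed to the capacitated lot sizing problem (CLSP) that it contains, whose hardness comes from the setup decisions. This explanation says nothing about maintenance, and it does not distinguish between the three degradation functions. The maintenance decisions even look benign in isolation: Proposition 1 of [6] states that a Dantzig-Wolfe reformulation over maintenance plans does not improve their linear relaxation.

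We therefore ask: *if setups are free, is it hard to decide when to maintain the machine, and does the degradation function matter?* Without setup costs, the problem is a linear program for any fixed maintenance plan. Any hardness is then due to maintenance alone.

We make three contributions. First, and mainly, we prove that exponential degradation with any fixed rational rate is NP-hard for one item, no setup costs and time-invariant costs (Proposition 1). Such an instance consists only of a demand vector and two cost coefficients. Second, we show that linear and Dirac degradation are polynomial for any number of items with ranked holding costs and no item-specific setup costs (Proposition 3). Third, we determine how the hard case grows with the horizon. With ranked holding costs and no setup costs, its complexity is $2^{\Theta(\sqrt T)}$ under the Exponential Time Hypothesis (Propositions 2 and 3). As a by-product, for one item with setup costs and an arbitrary function, CLSPM-P is easier than the CLSPM in the worst case under the same hypothesis (Proposition 4).

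Section 2 reviews related work and Section 3 states the problem. Section 4 gives the hardness results and Section 5 the algorithm. Section 6 concludes. The two reductions are proved in the appendices.

## 2. Literature review

### 2.1. Maintenance and lot sizing

Aghezzaf et al. [2] and Shamsaei and Van Vyve [14] give mixed-integer models in which capacity depends on the time since the last maintenance. The latter use exponential degradation. Dansou et al. [6] add the other two functions, a reformulation and heuristics. The closest complexity study is that of Absi et al. [1], where wear is represented by an age that grows with production rather than by a declining capacity. We know of no earlier hardness result for the CLSPM without setup costs.

### 2.2. Complexity of capacitated lot sizing

The single-item CLSP is polynomial with constant capacity (Florian and Klein [8]). It is NP-hard with time-varying capacities (Florian et al. [9], Bitran and Yanasse [5]). Those reductions select numbers through setup decisions. They do not apply here, since setups are free and the degradation function is fixed in advance.

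Mehiri et al. [13] show that the single-item CLSP is polynomial when the sums of its capacities have bounded additive dimension. This covers piecewise polynomial capacities with a fixed degree and a fixed number of pieces. Their capacities are data, whereas ours are decisions, but our count of capacity totals in Section 5.3 follows the same idea.

For several items with a joint setup cost and constant batch size, Anily et al. [3] give an exact linear program when holding costs are ranked. We use their aggregation of the items in order of holding cost. Even et al. [7] give a dynamic program for ranked holding costs and polynomially bounded demands. Our algorithm carries this approach over to capacities controlled by maintenance. With general holding costs, the joint setup problem is strongly NP-hard even with constant capacity (Levi et al. [12]).

Table 1 summarizes our results.

**Table 1: Results for the CLSPM. Lower bounds on running time assume the Exponential Time Hypothesis.**

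| Degradation | Items and costs | Result |
|---|---|---|
| Linear or Dirac | Any number of items, ranked holding costs, joint setup cost allowed | Polynomial |
| Exponential, fixed rational $\alpha$ | One item, no setup costs, time-invariant costs | NP-hard |
| Any | Any number of items, ranked holding costs, no setup costs | $2^{O(\sqrt T)}$ |
| Exponential, fixed rational $\alpha$ | No setup costs; one item, or two items with time-invariant costs | No $2^{o(\sqrt T)}$ algorithm |

## 3. The integrated problem

### 3.1. Problem description

There are $T$ periods and a set $I$ of items. Item $i$ has demand $d_{it}\ge0$ and unit holding cost $hc_{it}\ge0$ in period $t$. Its stock $s_{it}$ at the end of period $t$ must be nonnegative, and the initial and final stocks are zero. All data are rational.

A *maintenance plan* is a set of periods that contains period 1. A maintenance in period $t$ costs $mc_t\ge0$. A *cycle* runs from one maintenance to the period before the next one, or to period $T$. The *age* of the machine in period $t$ is the number of periods since the last maintenance, and is zero if a maintenance takes place in $t$. Total production in period $t$ is at most the capacity $c_t=g(\text{age})$, where $g\ge0$ is a nonincreasing degradation function.

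There are no item-specific setup costs. In Section 5 we allow a *joint setup cost*, paid in each period in which the machine runs. For one item, this is the usual setup cost. The objective is to minimize the total cost.

Holding costs are *ranked* if the items can be numbered so that $hc_{1t}\ge hc_{2t}\ge\cdots$ for every $t$. Time-invariant holding costs are always ranked.

### 3.2. Capacity degradation functions

The three functions of [6] are the following.

- Exponential: $g(a)=C_{max}\,\alpha^a$.
- Linear, truncated here at zero: $g(a)=C_{max}\max\{0,1-\beta a\}$.
- Dirac: $g(a)=C_{max}$ for $a\le\gamma$, and $g(a)=C_{low}$ for $a>\gamma$.

An arbitrary function is given by the list $g(0),\dots,g(T-1)$. We write $G(L)=\sum_{a=0}^{L-1}g(a)$ for the capacity of a cycle of length $L$, with $G(L)=0$ for $L\le0$.

### 3.3. Degradation driven by production

In CLSPM-P, the age counts only the periods since the last maintenance in which the machine has run. Running without producing is allowed, but never helps.

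## 4. Hardness under exponential degradation

In this section and in the appendices, $\alpha\in(0,1)$ is a fixed rational and $g(a)=\alpha^a$. We put
$$M=\frac1{1-\alpha},\qquad \theta_b=(M+b)\alpha^b .$$
Then $G(L)=M(1-\alpha^L)$ for $L\ge0$, so each maintenance supplies less than $M$ units of capacity.

For one item, let $D_t$ and $C_t$ be the cumulative demand and capacity of periods $1,\dots,t$. Every solution satisfies
$$s_t\ \ge\ (D_u-D_t)-(C_u-C_t)\qquad(t\le u).\tag{1}$$

### 4.1. Advancing one maintenance

Both reductions rest on the effect of moving a maintenance by one period.

**Lemma 1.** *Let a maintenance in period $\rho$ end a cycle of length $a+1\ge2$ and start a cycle of length $b$. Move it to period $\rho-1$, and put $\psi=\alpha^b-\alpha^a$. Then $C_{\rho+i}$ changes by $\alpha^{i+1}-\alpha^a$ for $-1\le i\le b-1$, and every later $C_t$ changes by $\psi$. The quantity $-\sum_t(t-1)c_t$ changes by*
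$$M-(\rho-2)\psi-\theta_b .\tag{2}$$

*Proof.* The capacity changes by $1-\alpha^a$ in period $\rho-1$, and by $\alpha^{i+1}-\alpha^i$ in period $\rho+i$ for $0\le i<b$. Summing gives the first claim. The second follows from
$$\sum_{i=0}^{b-1}(i+1)(\alpha^i-\alpha^{i+1})=G(b)-b\alpha^b=M-\theta_b.\qquad\square$$

### 4.2. One item and time-invariant costs

**Proposition 1.** *For every fixed rational $\alpha\in(0,1)$, the CLSPM with exponential degradation is NP-hard with one item, no setup costs, holding cost 1 in every period, and the same maintenance cost in every period.*

*Proof.* See Appendix A. $\square$

The obstacle is that neither the capacities nor the costs can hold the numbers of a SUBSET SUM instance. We store these numbers in cycle lengths instead. By Lemma 1, moving one maintenance between two long cycles changes the total capacity by a small power of $\alpha$. One number needs many such moves, and they must be made all together or not at all.

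We couple the moves through a safety stock. If a small stock is carried across a long interval, each maintenance of a group at the end of the interval can be postponed by one period. The interval is so long that carrying the stock only breaks even when every one of them is postponed. This leaves two nearly tied options. The cycle lengths then set the differences in capacity and in cost between these options to prescribed values.

The result does not need the capacity to decay to zero. For one item, feasibility and the minimal stocks depend only on the differences $c_t-d_t$ (Lemma 2 below). After scaling and adding $C_{low}$ to every demand, Proposition 1 also holds for $g(a)=C_{low}+(C_{max}-C_{low})\alpha^a$ with $C_{low}<C_{max}$.

### 4.3. Dependence on the horizon

The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(m)}$, where $m$ is the number of clauses (Impagliazzo et al. [11]). From here on, exponential running times are stated up to a polynomial factor in the input size.

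**Proposition 2.** *Fix a rational $\alpha\in(0,1)$, and assume exponential degradation and no setup costs. Each of the following problems is NP-hard, and has no $2^{o(\sqrt T)}$ algorithm under the ETH:*

*(a) the CLSPM and CLSPM-P with one item, no holding costs and time-dependent maintenance costs;*

*(b) the CLSPM with two items and time-invariant costs.*

*Proof.* See Appendix B. $\square$

## 5. Solving the problem by dynamic programming

We now assume ranked holding costs and allow a joint setup cost. A *schedule* specifies in each period whether the machine is maintained and whether it runs. We set $c_t=0$ when it does not run. In the CLSPM without setup costs, we let it run in every period.

### 5.1. Stocks for a fixed schedule

Let $d_j(a,b]$ be the demand for item $j$ in periods $a+1,\dots,b$, and let $\delta_j(a,b]=\sum_{i\le j}d_i(a,b]$. Define $R_{0t}=0$ and, for $j\ge1$,
$$R_{jT}=0,\qquad R_{j,t-1}=\max\{0,\ R_{jt}+\delta_j(t-1,t]-c_t\}.\tag{3}$$
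By backward induction, $R_{jt}$ is nondecreasing in $j$.

**Lemma 2.** *A schedule is feasible if and only if $R_{|I|,0}=0$. In that case the stocks $s_{jt}=R_{jt}-R_{j-1,t}$ are optimal for it.*

*Proof.* By backward induction, every solution has $\sum_{i\le j}s_{it}\ge R_{jt}$. With $hc_{|I|+1,t}=0$, the holding cost equals
$$\sum_{j,t}(hc_{jt}-hc_{j+1,t})\sum_{i\le j}s_{it},$$
and all coefficients are nonnegative. If $R_{|I|,0}=0$, all the bounds are attained by producing in period $t$ a total of $\min\{c_t,R_{jt}+\delta_j(t-1,t]\}$ units of items $1,\dots,j$. This total is nondecreasing in $j$ and at most $c_t$, so it defines a solution. $\square$

### 5.2. The recursion

The *state* at the end of period $t$ is the age that the machine would have in period $t+1$ without maintenance. It lies in $\{0,\dots,t\}$.

Consider a schedule on $(a,b]$ with total capacity $\sigma$, and run (3) from $R_{ib}=0$ for $i\le j$. For $j\ge1$, call the schedule a *$j$-segment* if $R_{j-1,a}=0$ and $R_{j\tau}>0$ for $a<\tau<b$. Then $R_{ja}=\max\{0,\delta_j(a,b]-\sigma\}$. The segment is *closed* if this value is zero, and *open* otherwise. A $0$-segment is a single period, and is closed.

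The cost of a $j$-segment consists of its maintenance and setup costs, and of the holding costs of items $1,\dots,j$ in periods $a+1,\dots,b$. Let $F_j(a,b,u,u',\sigma)$ be the least cost of a $j$-segment on $(a,b]$ that leads from state $u$ to state $u'$ with total capacity $\sigma$. The values $F_0$ are read from the data. For an empty interval, the value is zero if $u=u'$ and $\sigma=0$, and infinite otherwise.

Take a $j$-segment, and let $e$ be the first period after $a$ with $R_{j-1,e}=0$. Then $(a,e]$ is a closed $(j-1)$-segment, and $(e,b]$ is empty or an open $j$-segment. Conversely, every such concatenation is a $j$-segment, because $R_{j\tau}\ge R_{j-1,\tau}>0$ for $a<\tau<e$.

In periods $a+2,\dots,e$, the maximum in (3) is attained by its second term for both $j$ and $j-1$. If $\sigma_2$ is the capacity of $(e,b]$, it follows that
$$s_{j\tau}=\delta_j(e,b]-\sigma_2+d_j(\tau,e]\qquad(a<\tau\le e).$$
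Hence
$$F_j(a,b,u,u',\sigma)=\min\Big\{F_{j-1}(a,e,u,u'',\sigma_1)+F_j(e,b,u'',u',\sigma_2)+\sum_{\tau=a+1}^{e}hc_{j\tau}\big(\delta_j(e,b]-\sigma_2+d_j(\tau,e]\big)\Big\}.\tag{4}$$
The minimum is taken over $e\in(a,b]$, states $u''$, and $\sigma_1+\sigma_2=\sigma$. It is subject to $\sigma_1\ge\delta_{j-1}(a,e]$ and, if $e<b$, to $\sigma_2<\delta_j(e,b]$.

We evaluate (4) by increasing $j$ and $b-a$, and store only the finite entries. By Lemma 2, the feasible schedules are exactly the concatenations of closed $|I|$-segments. An optimal one is therefore given by a shortest path on the pairs (period, state).

### 5.3. Running time

**Proposition 3.** *Assume ranked holding costs and no item-specific setup costs.*

*(a) With linear or Dirac degradation, the CLSPM and CLSPM-P are solvable in polynomial time, with or without a joint setup cost.*

*(b) With any degradation function, time $2^{O(\sqrt T)}$ suffices for the CLSPM without setup costs, and for CLSPM-P with or without a joint setup cost.*

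*Proof.* Let $\Sigma$ be the set of possible total capacities of an interval. The algorithm is polynomial in the input size and in $|\Sigma|$.

(a) With linear degradation, each total is $C_{max}(i-\beta j)$ with integers $0\le i\le T$ and $0\le j\le T^2$. With Dirac degradation, it is $iC_{max}+jC_{low}$ with $0\le i,j\le T$.

(b) In both cases, the ages at which the machine runs during a cycle are consecutive. An interval that starts in state $u$ therefore has total capacity $G(L_1)+\dots+G(L_k)-G(u)$, with $L_1+\dots+L_k\le T$. The order of the $L_i$ is irrelevant. An integer $j\ge1$ has fewer than $e^{\pi\sqrt{2j/3}}$ partitions (Apostol [4], Chapter 14). Hence $|\Sigma|\le(T+1)^2e^{\pi\sqrt{2T/3}}$. $\square$

### 5.4. Comparing the two variants

Dansou et al. [6] observe that CLSPM-P is somewhat harder than the CLSPM for a solver. For one item and arbitrary functions, the worst-case order is the opposite.

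**Proposition 4.** *Consider one item with setup costs and an arbitrary degradation function. CLSPM-P is solvable in time $2^{O(\sqrt T)}$. Under the ETH, the CLSPM has no $2^{o(T)}$ algorithm.*

*Proof.* The first claim is part of Proposition 3(b). For the second, we use the classical knapsack reduction [9] on the numbers $w_1,\dots,w_n$, $K$, $\eta$ of Lemma 3 in Appendix B. Complementing the choice of each negative $w_j$ and shifting $K$, we may assume $w_1\ge\dots\ge w_n\ge0$.

Take $T=n$, $g(t-1)=w_t$ and setup cost $w_t$ in period $t$. Holding is free. Maintenance is free in period 1 and prohibitively expensive afterwards. The only demand is $\max\{0,K-\eta\}$, in period $T$. A solution of cost at most $K+\eta$ exists exactly when some subset sum lies in $[K-\eta,K+\eta]$. $\square$

## 6. Conclusion

Maintenance planning can be hard without any setup decision, and the degradation function determines whether it is. With ranked holding costs and no setup costs, the linear and Dirac functions of [6] give polynomial problems. The exponential function gives an NP-hard problem, already for one item with time-invariant costs.

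Our reductions use long cycles and numbers with many digits. They concern exact optimization, and do not show that instances with short horizons are difficult or that good approximations are hard to find.

Two cases remain open. For one item with time-invariant costs, we have not shown that the exponent $\sqrt T$ is optimal. We also do not know the complexity of CLSPM-P under the assumptions of Proposition 1.

## Appendix A. Proof of Proposition 1

### A.1. Source problem and parameters

We are given positive integers $A_1,\dots,A_n,K$ and $n_0\le n$. We may assume that every subset with sum at least $K$ has at least $n_0$ elements, and that every subset with sum $K$ has exactly $n_0$ elements. Deciding whether some subset has sum $K$ remains NP-hard. To see this, take a SUBSET SUM instance [10] with $n_0$ numbers, append $n_0$ zeros, add a large integer $W$ to each number, and add $n_0W$ to the target.

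Let $N\ge n$ satisfy $A_j,K\le2^N$, and let $N$ exceed a sufficiently large constant depending on $\alpha$. Asymptotic notation refers to $N\to\infty$, with constants that depend only on $\alpha$. Let $\ell$ be the least integer with $\alpha^\ell\le N^{-9}$, and put
$$r=N^2,\qquad H=2N^4,\qquad \mu=\alpha^\ell,\qquad \nu=\alpha^N,\qquad \varepsilon=\alpha^{N^4+N^2},$$
$$\Lambda=\lceil rM/\mu\rceil=\Theta(N^{11}),\qquad \Delta=\mu\Lambda-rM\in[0,\mu).$$
Any polynomial in $N$ multiplied by $\alpha^{N^4/2}$ is $o(\nu)$. Any polynomial in $N$ multiplied by $\nu$ is $o(1)$.

### A.2. The reference plan

The horizon consists of $n$ blocks of $2\Lambda+\ell$ periods, followed by a last cycle of $H$ periods. The reference plan has four kinds of maintenance, called anchors, openers, floats and closers. In each block, it places them at the following offsets from the first period:

1. an anchor at offset $0$;
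2. an opener at offset $\Lambda$;
3. an anchor at offset $\Lambda+\ell$;
4. an anchor at offset $2\Lambda-3rH$;
5. then, $r$ times in succession, a float $a+1$ periods after the latest anchor and an anchor $b$ periods after this float;
6. a closer at offset $2\Lambda$.

Each float has its own *type* $(a,b)$ with $N^4\le a,b\le H$, chosen in A.3. The last cycle starts with an anchor.

Let $\rho_1<\dots<\rho_k$ be the maintenance periods. We have $k=n(2r+5)+1=O(N^3)$ and $T=O(N^{12})$. The cycles started by openers and closers have length $\ell$ and are called *short*. All other cycles have length at least $N^4$. The cycle that precedes a closer has length at least $r(H-1)\ge H+1$. In each block, we call the cycle started in item 1 the *gap* and the cycle started in item 3 the *stretch*.

Each block has two options.

- **Option 0:** advance the closer and all $r$ floats by one period.
- **Option 1:** advance only the opener by one period.

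For $J\subseteq\{1,\dots,n\}$, the *canonical plan* $S(J)$ uses option 1 in the blocks of $J$ and option 0 in the others. The moved actions are separated by anchors, so their effects in Lemma 1 add up.

### A.3. Encoding the numbers

Let $w_j$ and $v_j$ be the changes in $\sum_tc_t$ and in $-\sum_t(t-1)c_t$ when block $j$ switches from option 0 to option 1. We choose the types so that
$$|w_j-\varepsilon A_j|\le\frac{\varepsilon}{4N},\qquad |v_j-\Delta-\varepsilon A_j|\le\frac{\varepsilon}{4N}.\tag{A.1}$$

We use types $(a,H)$ for a first group of floats, types $(b,b)$ for a second group, and type $(H,H)$ for the rest. The opener and the closer are $\Lambda$ periods apart, and each has $\psi=\mu-O(\alpha^H)$. Writing $\rho_f$ for the period of float $f$, Lemma 1 gives
$$w_j=\sum_{\text{first}}\alpha^{a_f}+O(r\alpha^H),$$
$$v_j=\underbrace{\mu\Lambda-rM}_{\Delta}-\sum_{\text{first}}(\rho_f-2)\alpha^{a_f}+\sum_{\text{second}}\theta_{b_f}+O(rT\alpha^H).$$
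Both error terms are $o(\varepsilon/N)$.

The sequences $(\alpha^a)$ and $(\theta_b)$ decrease to zero, and each term is at least $\alpha$ times the previous one. Given $Z\le1$, repeatedly subtract the largest term of the sequence that does not exceed the remainder. Each step removes at least a fraction $\alpha$ of the remainder. Stop when the remainder is below $\varepsilon/(5N)$.

Suppose that $Z\le(T+1)2^N\varepsilon$, which is at most $\alpha^{N^4}$. The process then takes $O(N)$ steps. All terms used lie between $\alpha\varepsilon/(5N)$ and $\alpha^{N^4}$, so their indices lie in $[N^4,H]$.

Apply the process to $(\alpha^a)$ with $Z=\varepsilon A_j$ to obtain the first group. Place these floats first in the block, which fixes their periods $\rho_f$. Then apply it to $(\theta_b)$ with
$$Z=\varepsilon A_j+\sum_{\text{first}}(\rho_f-2)\alpha^{a_f}$$
to obtain the second group. The two groups use $O(N)\le r$ floats, and (A.1) follows.

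### A.4. Demands and costs

Let $c^R$ and $c^0$ be the capacities of the reference plan and of $S(\emptyset)$, with cumulative values $C^R$ and $C^0$. The demand is obtained from $c^R$ by the following changes.

- For each float in period $\rho$, add $\mu$ in period $\rho-1$ and subtract $\mu$ in period $\rho$.
- For each closer in period $\rho$, add $\mu$ in period $\rho+\ell$.
- Subtract $\nu$ in period 1 and add $\nu+\xi$ in period $T$.

Here $\xi$ is defined by $D_T=C^0_T+\varepsilon(K-\tfrac14)$. Lemma 1 gives $C^0_T=C^R_T+n\mu+o(\nu)$, so $\xi=o(\nu)$. All demands are therefore nonnegative.

Put $E_t=D_t-C^R_t$. For $t$ in block $j$,
$$E_t=(j-1)\mu-\nu+\mu\cdot\mathbf 1[\,t+1\text{ is the period of a float}\,].\tag{A.2}$$
In the last cycle, $E_t=n\mu-\nu$ for $t<T$, and $E_T=n\mu+\xi$.

Define
$$V_0=\sum_t(t-1)(d_t-c^0_t),\qquad V=V_0+n_0\Delta+\varepsilon(K+\tfrac14).$$
We estimate $V_0$ by (2). Each float, together with its demand changes, contributes $M-\mu+o(\nu)$. Each closer, together with its demand change, contributes
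$$M-(\rho-2)\mu-\theta_\ell+(\rho+\ell-1)\mu+o(\nu)=M+O(\mu).$$
The change in period $T$ contributes $o(1)$. Hence
$$V=n(r+1)M+o(1).\tag{A.3}$$

The holding cost is 1 and the maintenance cost is $mc=\lceil V\rceil+1$. The instance is built in polynomial time. We show that it has a solution of cost at most $k\cdot mc+V$ if and only if some subset has sum $K$.

### A.5. Canonical plans

Consider $S(J)$ and put $P_t=C_t-D_t$. By Lemma 1, and up to a total error $o(\nu)$:

- advancing an action never decreases $C_t$;
- an advanced opener or closer in period $\rho$ adds at least $\mu$ to $C_t$ for all $t\ge\rho-1$;
- an advanced float in period $\rho$ adds 1 to $C_{\rho-1}$.

Comparing with (A.2) gives $P_t\ge\nu-o(\nu)$ for $1\le t<T$, under either option in each block. Moreover,
$$P_T=\sum_{j\in J}w_j-\varepsilon(K-\tfrac14)=o(\nu).$$

Thus $S(J)$ is feasible if and only if $P_T\ge0$. In that case, leave $P_T$ units of capacity unused in period 1 and produce at capacity afterwards. The resulting stocks $P_t-P_T$ are nonnegative, and they are minimal by (1). The holding cost is
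$$\sum_{t=1}^T(P_t-P_T)=\sum_t(t-1)(d_t-c_t)=V_0+\sum_{j\in J}v_j .$$

If $\sum_{j\in J}A_j=K$, then $|J|=n_0$. By (A.1), $S(J)$ is feasible with holding cost at most $V$.

Conversely, suppose that $S(J)$ is feasible with holding cost at most $V$. Feasibility and (A.1) give $\sum_{j\in J}A_j\ge K-\frac12$. The sum is thus at least $K$, and $|J|\ge n_0$. Since $\Delta\ge0$, the cost bound and (A.1) give $\sum_{j\in J}A_j\le K+\frac12$. The sum therefore equals $K$.

### A.6. Every solution within the budget is canonical

Take a solution of cost at most $k\cdot mc+V$, with maintenance periods $t_1<t_2<\cdots$. There are at most $k$ of them, because $mc>V$. Put
$$\Phi_t=\sum_iG(t-t_i+1),\qquad \Phi^R_t=\sum_iG(t-\rho_i+1).$$
These would be the cumulative capacities if no cycle were cut short by the next maintenance. In particular, $c_t\le\Phi_t-\Phi_{t-1}$.

The reference plan has $2n$ short cycles, so $0\le\Phi^R_t-C^R_t\le2nM\mu+o(\nu)$. Together with (A.2) and the length of the last cycle, this gives
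$$|D_t-\Phi^R_t|=O(n\mu)\ \text{ for all }t,\qquad kM-D_T=O(n\mu).\tag{A.4}$$

*Step 1: no maintenance is later than in the reference plan.* All reference cycles have length at least $\ell$, so $\Phi^R_{\rho_i}\ge(i-1)M+1-O(\mu)$. By (A.4), $D_{\rho_i}>(i-1)M$, which $i-1$ maintenance actions cannot supply. Hence there are exactly $k$ actions, and
$$y_i=\rho_i-t_i\ge0\quad\text{for all }i.$$
The holding cost is therefore at most $V$. We call action $i$ *advanced* if $y_i\ge1$.

*Step 2: each period of advance costs about $M$.* Let $X_t$ be the cumulative production. The difference $\Phi_t-X_t$ is nondecreasing in $t$, and its final value is at most $kM-D_T$. By (A.4),
$$s_t=X_t-D_t\ \ge\ \sum_iB_i(t)-O(n\mu),\tag{A.5}$$
where $B_i(t)=G(t-t_i+1)-G(t-\rho_i+1)\ge0$.

For $t_i\le t<\rho_i$ we have $B_i(t)\ge1$, and so $s_t\ge\frac12$. It follows that $y_i\le2V=O(N^3)$.

Call a period *busy* if it lies in $[\rho_i-H,\rho_i+H-1]$ for some $i$, and *quiet* otherwise. There are at most $2kH=O(N^7)$ busy periods. The sum of $B_i$ over the window of action $i$ telescopes to
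$$\sum_{L=H+1}^{H+y_i}G(L)\ \ge\ My_i(1-\alpha^H).$$
Since $n\mu\le N^{-8}$, summing (A.5) over the busy periods gives
$$\sum_{t\text{ busy}}s_t\ \ge\ M\sum_iy_i-o(1).\tag{A.6}$$

*Step 3: stock in the quiet periods.* Call a period $u$ a *checkpoint* if it is quiet, if $u=T$, or if $u=\rho_i-1$ for a float $i$ that is not advanced.

At a checkpoint, the solution and the reference plan have performed the same number $i(u)$ of actions, and in both the current cycle has lasted at least $N^4$ periods. Since $y_i=O(N^3)$, every cycle that is not short in the reference plan has length at least $N^4/2$ in the solution. In both plans, therefore,
$$C_u=i(u)\,M-M\sum\alpha^{L}-o(\nu),$$
where the sum is over the short cycles before $u$, and $L$ is their length in the plan considered.

If the opener or closer that starts a short cycle is not advanced, this cycle has length at most $\ell$ in the solution. Let $t<u$ be checkpoints with no advanced opener or closer between them. Then $C_u-C_t\le C^R_u-C^R_t+o(\nu)$, and (1) gives
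$$s_t\ge E_u-E_t-o(\nu).\tag{A.7}$$

Call a block *loaded* if its closer or one of its floats is not advanced. In a loaded block, choose $u$ as follows. If some float is not advanced, $u$ is the period before it. Otherwise the closer is not advanced, and $u$ is a quiet period of the next gap, or $T$ for the last block.

By (A.2), $E_u-E_t\ge\mu$ for every quiet period $t$ in the gap or the stretch of the block. So (A.7) gives $s_t\ge\mu-o(\nu)$ in the quiet periods of the stretch. If the opener is not advanced, the same bound holds in the quiet periods of the gap.

The gap and the stretch each contain $\Lambda-O(rH)$ quiet periods. Whenever the bound applies to one of them, its quiet periods contribute at least
$$(\Lambda-O(rH))(\mu-o(\nu))\ \ge\ rM-O(N^{-3}).$$

*Step 4: conclusion.* Let $Y_j$ be the sum of the $y_i$ over block $j$, and put
$$Q_j=\begin{cases}Y_j&\text{if block }j\text{ is not loaded,}\\ Y_j+r&\text{if it is loaded and its opener is advanced,}\\ Y_j+2r&\text{if it is loaded and its opener is not advanced.}\end{cases}$$
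By (A.6) and Step 3, the holding cost is at least $M\big(y_k+\sum_jQ_j\big)-o(1)$.

In the first case, the closer and all floats are advanced, so $Q_j\ge r+1$, with equality only for option 0. In the second case, $Q_j\ge r+1$, with equality only for option 1. In the third case, $Q_j\ge2r>r+1$.

The numbers $Q_j$ and $y_k$ are integers. By (A.3), we must have $y_k=0$ and $Q_j=r+1$ for every $j$. The plan is therefore canonical, and A.5 completes the proof. $\square$

## Appendix B. Proof of Proposition 2

### B.1. Sums of differences of two powers

**Lemma 3.** *From a 3-SAT formula with $m$ clauses, one can compute in polynomial time $n=O(m)$ pairs $(a_j,b_j)$ of integers in $[2,H]$, with $H=O(m)$, and rationals $K$ and $\eta>0$, with the following property. For $w_j=\alpha^{a_j}-\alpha^{b_j}$, the formula is satisfiable if and only if some $J\subseteq\{1,\dots,n\}$ satisfies*
$$\Big|\sum_{j\in J}w_j-K\Big|\le\eta.\tag{B.1}$$
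*Moreover, $|K|$, $\eta$ and $n\alpha^{\min_j\min(a_j,b_j)}$ are at most $\zeta=\alpha(1-\alpha)/100$.*

*Proof.* Write $\alpha=p/q$ in lowest terms, so $p\ge1$ and $q\ge2$. Give each occurrence of a variable its own copy, and link the copies by a cycle of implications (Tovey [15]). After complementing some variables, each variable occurs once positively and twice negatively. The formula still has size $O(m)$, and its clauses have at most three literals.

Let $n$ be $p+q$ times the number of variables plus twice the number of clauses. Choose the least $H_0\ge2$ with $n\alpha^{H_0}\le\zeta$, and a constant integer $\varrho$ with $\alpha^\varrho\le1/(7q^2)$. Number the variables and clauses together, and give the $i$th of them the exponent $\kappa_i=H_0+\varrho i$. Let $\kappa^*$ be the largest of these exponents. Let $H$ be the least integer with $2n\alpha^H<\alpha^{\kappa^*}/(2q)$, and put $\eta=n\alpha^H$.

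The pairs are as follows.

- Each variable $v$ has $q$ *light* pairs $(\kappa_v+1,e)$. For two of them, $e$ is the exponent of the clause of a negative occurrence of $v$, one for each occurrence. For the others, $e=H$.
- Each variable $v$ has $p$ *heavy* pairs $(e,\kappa_v)$. For one of them, $e$ is the exponent of the clause of the positive occurrence of $v$. For the others, $e=H$.
- Each clause $\Gamma$ has two *slack* pairs $(H,\kappa_\Gamma)$.

Put $K=\sum_\Gamma(1-\mathrm{neg}_\Gamma)\alpha^{\kappa_\Gamma}$, where $\mathrm{neg}_\Gamma$ is the number of negative literals in $\Gamma$. The bounds by $\zeta$ follow from the choice of $H_0$.

For any $J$,
$$\sum_{j\in J}w_j-K=\sum_i\lambda_i\alpha^{\kappa_i}+\lambda\alpha^H,\qquad|\lambda|\le n.$$
For a variable, $\lambda_v$ is $p/q$ times its number of chosen light pairs, minus its number of chosen heavy pairs. For a clause, $\lambda_\Gamma$ is the number of its chosen heavy pairs and unchosen light pairs, minus the number of its chosen slack pairs, minus one.

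Each $\lambda_i$ is a multiple of $1/q$, and $|\lambda_i|\le3q$. If $\lambda_i$ is the first nonzero coefficient, then
$$\Big|\sum_{i'}\lambda_{i'}\alpha^{\kappa_{i'}}\Big|\ \ge\ \alpha^{\kappa_i}\Big(\frac1q-\frac{3q\,\alpha^\varrho}{1-\alpha^\varrho}\Big)\ \ge\ \frac{\alpha^{\kappa^*}}{2q}\ >\ 2\eta .$$
So (B.1) holds exactly when all the $\lambda_i$ vanish.

Since $\gcd(p,q)=1$, we have $\lambda_v=0$ exactly when all pairs of $v$ are chosen or none is. Read the first case as "$v$ is true". The slack pairs can then make $\lambda_\Gamma=0$ exactly when $\Gamma$ contains a true literal. $\square$

### B.2. The instances

The horizon has $n$ blocks, and block $j$ has $a_j+b_j+1$ periods. Thus $T=O(m^2)$, and a $2^{o(\sqrt T)}$ algorithm for the instances below would contradict the ETH.

Call the first period of each block its *anchor*, and let $\tau_j$ be the period $a_j$ periods after the anchor of block $j$. For $J\subseteq\{1,\dots,n\}$, the plan $S(J)$ maintains the machine at every anchor, in period $\tau_j+1$ for $j\in J$, and in period $\tau_j$ for $j\notin J$. By Lemma 1, its total capacity is $C^0+\sum_{j\in J}w_j$, where $C^0$ is the total capacity of $S(\emptyset)$.

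In both parts, the total demand is
$$D=C^0+K-\eta\ \ge\ 2nM-4M\zeta\ >\ 2nM-M\alpha .\tag{B.2}$$

*Part (a).* All the demand is in period $T$. Maintenance costs $0$ at the anchors, $1$ in period $\tau_j$, $1+w_j$ in period $\tau_j+1$, and $n+1$ elsewhere. The budget is $n+K+\eta$.

We may assume that all anchors are used, since this is free and reduces no capacity. The budget allows at most $n$ further actions, all in periods $\tau_j$ or $\tau_j+1$. A block with zero, one or two further actions has capacity at most $M$, $2M$ or $2M+1$, respectively.

There are at least as many blocks with no further action as with two. If some block has none, the total capacity is therefore at most $2nM-(M-1)=2nM-M\alpha$, contradicting (B.2). So the plan is some $S(J)$. It is feasible and within the budget exactly when (B.1) holds.

For CLSPM-P, running in every period maximizes the total capacity of any maintenance plan and costs nothing. The same argument applies.

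*Part (b).* Maintenance costs 1. Items 1 and 2 have holding costs 1 and 0. Put $\omega=\alpha^H/2$. In block $j$, item 1 has the following demands:

- $1$ at the anchor;
- $\alpha^{a_j}+\omega(1+w_j)$ in period $\tau_j$;
- $\alpha+\omega$ in period $\tau_j+1$.

These demands total less than $2nM-M\alpha$. Item 2 has a single demand, in period $T$, which brings the total to $D$. The budget is $2n+\omega(n+K+\eta)$, which is at most $2n+\zeta$.

By (B.2) and the budget, there are exactly $2n$ maintenance actions, so the holding cost is at most $\zeta$. An anchor without maintenance would force a stock of item 1 of at least $1-\alpha>\zeta$. No maintenance in $\{\tau_j,\tau_j+1\}$ would force a stock of at least $\alpha-\alpha^2>\zeta$. So the plan is some $S(J)$.

For $j\notin J$, item 1 needs a stock of $\omega$ at the end of period $\tau_j$. For $j\in J$, it needs a stock of $\omega(1+w_j)$ at the end of period $\tau_j-1$. In both cases this stock can be produced in that same period, and no other stock of item 1 is needed. The least holding cost is thus $\omega\big(n+\sum_{j\in J}w_j\big)$.

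Item 2 can use all the remaining capacity at no cost. Hence $S(J)$ is feasible and within the budget exactly when (B.1) holds. $\square$
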